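# Variable selection for partially linear models with unobserved nonlinear covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The gradient learning criterion for a partially linear model weights each pair of observations by its distance in all covariates, including the $p$ covariates that enter linearly. We ask what this localization achieves, and show that it can make the $q$ nonlinear covariates unnecessary. Suppose that these covariates are never recorded, but influence the response and the linear covariates through unknown Lipschitz functions, with a pervasive effect on the latter. We prove that the minimax sup-norm error for the linear coefficients, and the smallest signal that permits consistent selection, equal
$$n^{-1/2}+n^{-4/(q+4)}+p^{-1}+\min\{p^{-1/2},(np)^{-2/(q+4)}\}$$
up to logarithmic factors. The first two terms form the minimax rate when the nonlinear covariates are observed. Omitting these covariates leaves the exponent unchanged exactly when $p$ is at least $n^{1/2}$ for $q\le2$, $n^{3/4}$ for $q=3$, and $n^{8/(q+4)}$ for $q\ge4$. The lasso with the original Gaussian weights and a new data-driven bandwidth attains the rate for $p\ge n^{\min(1,4/q)}$. Weights built from balanced groups attain it for smaller $p$.

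**Keywords and phrases:** PLM, gradient learning, pairwise differences, hidden confounding, nonlinear factor model, minimax rate, variable selection.

## 1. Introduction

The partially linear model (PLM) separates covariates $\mathbf z\in\mathbb R^p$, whose effects are described by coefficients, from covariates $\mathbf w\in\mathbb R^q$, whose effect is an unknown function [19]. A classical way to remove that function is to take differences between observations with similar values of $\mathbf w$ [13]. This approach extends to sparse high-dimensional linear components [12].

Yang, Fang, Wang and Shao [23] select variables in a PLM by penalizing such a pairwise loss, augmented with a gradient term. Their weights have an unusual feature: they measure similarity in the whole vector $(\mathbf z,\mathbf w)$. Since the model is exactly linear in $\mathbf z$, no Taylor approximation calls for this. Their analysis pays heavily for it, giving the rate $n^{-1/(16(p+q+3))}$ for fixed $p$.

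In this paper we ask whether localizing in the linear covariates brings any benefit. If $p$ is large and many coordinates of $\mathbf z$ depend on $\mathbf w$, then pairs that are unusually close in $\mathbf z$ are also close in $\mathbf w$. So the question becomes: *does $\mathbf w$ have to be observed at all, and what is lost if it is not?* Put
$$r_n=n^{-1/2}+n^{-4/(q+4)},\qquad r_{n,p}=r_n+p^{-1}+\min\{p^{-1/2},(np)^{-2/(q+4)}\}.\tag{1.1}$$
For Lipschitz dependence on $\mathbf w$, we show that the minimax rate is $r_n$ with $\mathbf w$ and $r_{n,p}$ without it, up to logarithms. This holds for every $q$ and every polynomial relation between $p$ and $n$. In particular, when $p\ge n$, the weights of [23] computed without $\mathbf w$ achieve the best exponent available to any method that sees $\mathbf w$.

Two lines of work are closely related. Spectral deconfounding [6] treats sparse regression with dense confounding through a linear factor model; see [22] for nonlinear outcome models and [16] for a kernel extension. The second line uses nonlinear factor models. Auerbach [1] takes pairwise differences after matching on network data. Bonhomme et al. [4] and Beyhum and Mugnier [3] discretize latent heterogeneity by $K$-means. Feng [10, 11] combines nearest neighbors with local principal components. Deaner et al. [7] work under Lipschitz conditions, recover the regression rate $n^{-1/(q+2)}$ when proxies are plentiful, and use it for inference on treatment effects. The idea of matching on proxies belongs to these papers, several of which allow more general errors than we do. For the parameter of interest, they give upper bounds or sufficient conditions for root-$n$ inference. To our knowledge, the minimax rate as a function of the number of proxies has not been determined. For $q\ge2$, the term $n^{-4/(q+4)}$ in (1.1) improves on the product $n^{-2/(q+2)}$ of two Lipschitz regression errors. For $p\ll n^{4/q}$, the terms involving $p$ improve on the accuracy $p^{-1/2}$ of an individual squared distance. Our lower bound shows that no further polynomial improvement is possible. With observed covariates, the exponent $4/(q+4)$ and the use of rare close pairs are familiar from functional estimation [18, 21].

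Section 2 describes the estimators and their tuning. Section 3 states the upper and lower bounds, Section 4 illustrates them, and Section 5 summarizes. All proofs are in the Appendix.

## 2. Method

Let $(y_i,\mathbf z_i,\mathbf w_i)$, $i=1,\dots,n$, be independent copies of $(y,\mathbf z,\mathbf w)$, where
$$y=\mathbf z^T\boldsymbol\beta^*+f^*(\mathbf w)+\epsilon,\qquad \mathbf z=\mathbf m(\mathbf w)+\mathbf e.\tag{2.1}$$
The functions $f^*$ and $\mathbf m=(m_1,\dots,m_p)^T$ and the law of $\mathbf w$ are unknown. The set $\mathcal S^*=\{k:\beta^*_k\ne0\}$ has at most $p_0$ elements, where $p_0\ge1$. We observe $y$ and $\mathbf x=(\mathbf z,\mathbf u)$, where $\mathbf u$ is a subvector of $\mathbf w$. The main case is that $\mathbf u$ is empty. Throughout, $\ell=\log n$.

For $i\ne j$, let $\omega_{ij}$ be proportional to $\exp(-\|\mathbf x_i-\mathbf x_j\|_2^2/\tau^2)$, normalized so that $\sum_{i\ne j}\omega_{ij}=1$. Let $\widehat{\boldsymbol\beta}$ minimize
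$$\frac12\sum_{i\ne j}\omega_{ij}\big(y_i-y_j-\boldsymbol\beta^T(\mathbf z_i-\mathbf z_j)-\widehat{\mathbf g}(\mathbf u_i)^T(\mathbf u_i-\mathbf u_j)\big)^2+\lambda\|\boldsymbol\beta\|_1.\tag{2.2}$$
Here $\widehat{\mathbf g}$ is any data-dependent gradient field with $\sum_k\|\widehat g_k\|_K\le L$, for a constant $L$ and a reproducing kernel satisfying $K(\mathbf u,\mathbf u)\le1$. One may always take $\widehat{\mathbf g}=0$.

We make two remarks on (2.2). First, up to normalization, it is the $\boldsymbol\beta$-step of [23] with unit lasso weights, applied to whichever covariates were recorded. Second, the noise $\mathbf e$ adds a term of order $p$ to every squared distance. This term is nearly the same for all pairs, and its common part cancels from the normalized weights, as observed for Gaussian kernel matrices in [8]. The remaining fluctuation has order $\sqrt p$. The weights therefore localize in $\mathbf w$ at scale $h=\tau/\sqrt p$, as long as $h^2$ somewhat exceeds $p^{-1/2}$.

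### 2.1. Implementation

Problem (2.2) is a weighted lasso and can be solved in polynomial time.

For smaller $p$ we use a second set of weights, which pools many distances. Discard fewer than half of the observations so that $n$ is a power of two. A *balanced partition* $\mathcal G$ divides $\{1,\dots,n\}$ into groups of a common size $b=b(\mathcal G)\ge2$. Write $i\sim j$ if $i$ and $j$ belong to the same group. For $\mathbf a,\mathbf a'\in\mathbb R^n$, set
$$\langle\mathbf a,\mathbf a'\rangle_{\mathcal G}=\frac1{n(b-1)}\sum_{i<j,\ i\sim j}(a_i-a_j)(a'_i-a'_j),\qquad\|\mathbf a\|_{\mathcal G}^2=\langle\mathbf a,\mathbf a\rangle_{\mathcal G}.$$
Let $\mathbf Y$ be the response vector, and let $\mathbf Z$ be the design matrix with columns $\mathbf Z_k$. Given partitions $\mathcal G_1,\dots,\mathcal G_p$, define, in the spirit of the Dantzig selector [5],
$$\widetilde{\boldsymbol\beta}\in\operatorname*{argmin}_{\|\boldsymbol\beta\|_0\le p_0}\ \max_{k\le p}\big|\langle\mathbf Z_k,\mathbf Y-\mathbf Z\boldsymbol\beta\rangle_{\mathcal G_k}\big|.\tag{2.3}$$
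This estimator involves combinatorial searches, and we use it to determine the statistical limit.

### 2.2. Tuning

The dimension of an unobserved vector is rarely known, so neither tuning rule uses $q$. For (2.2), let $\mathbf d(\tau)$ have entries $d_i=\sum_{j\ne i}\omega_{ij}$, and put
$$\rho(\tau)=\ell\,\tau^2/p+\ell^{3/2}\|\mathbf d(\tau)\|_2.$$
Choose $\widehat\tau$ to minimize $\rho$ over the grid of values $\tau^2=2^j\sqrt{p\ell}\le p$, $j=0,1,\dots$. Then set $\lambda=\ell^{1/2}\rho(\widehat\tau)$. This replaces the median-distance bandwidth of [23].

For (2.3), let $\mathcal G_k$ minimize
$$\frac1p\sum_{k'\ne k}\|\mathbf Z_{k'}\|_{\mathcal G}^2+\frac{\ell}{\sqrt{p\,b(\mathcal G)}}\tag{2.4}$$
over all balanced partitions, with ties broken by a fixed rule. Column $k$ is left out so that its noise is independent of $\mathcal G_k$.

## 3. Asymptotic theory

Fix $q\ge1$ and constants $L,c_0\ge1$. Let $n\to\infty$ with $n^{1/c_0}\le p\le n^{c_0}$. We denote by $\mathcal P$ the class of models (2.1) with $|\mathcal S^*|\le p_0$ that satisfy the following conditions.

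**Assumption A1.** The vector $\mathbf w$ has support $\mathcal W\subset[0,1]^q$ and a density bounded by $L$. The functions $f^*,m_1,\dots,m_p$ are $L$-Lipschitz on $\mathcal W$.

**Assumption A2.** For all $\mathbf w,\mathbf w'\in\mathcal W$, $\ \|\mathbf m(\mathbf w)-\mathbf m(\mathbf w')\|_2\ge L^{-1}\sqrt p\,\|\mathbf w-\mathbf w'\|_2$.

**Assumption A3.** The variables $\mathbf w,e_1,\dots,e_p$ are independent, and $\operatorname{Var}(e_k)\ge1/L$. For all real $s$, $E\exp(se_k)\le\exp(Ls^2)$ and $E\{\exp(s\epsilon)\mid\mathbf z,\mathbf w\}\le\exp(Ls^2)$. In particular, the errors are centered.

Assumption A1 requires no additivity, and it puts neither a lower bound nor any smoothness on the density. Assumption A2 is a nonlinear version of the pervasiveness condition of factor analysis. Assumption A3 attributes all dependence among the linear covariates to $\mathbf w$, but that dependence may be strong.

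Constants $c,C>0$ depend only on $q,L,c_0$ and may change from line to line. "With high probability" means with probability tending to one, uniformly over $\mathcal P$.

**Theorem 3.1.** *Under Assumptions A1–A3, if $p_0\ell^2(r_n+p^{-1/2})\to0$, then with high probability every minimizer of (2.2) is supported in $\mathcal S^*$ and satisfies*
$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\le C\ell^{5/2}(r_n+p^{-1/2}).$$
*If $\mathbf w$ is observed, the same holds with $p^{-1/2}$ deleted throughout, on taking $\omega_{ij}\propto\exp(-n^{4/(q+4)}\|\mathbf w_i-\mathbf w_j\|_2^2)$ and $\lambda=\ell^{5/2}r_n$.*

Thus the lasso itself selects $\mathcal S^*$ once the nonzero coefficients exceed this bound. No irrepresentable condition on the covariance of $\mathbf z$ is needed. The bound has order $\ell^{5/2}r_{n,p}$ when $p\ge n^{\min(1,4/q)}$. The next theorem covers the remaining range.

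**Theorem 3.2.** *Under Assumptions A1–A3, if $p\le n^{\min(1,4/q)}$ and $p_0^2\,\ell\,r_{n,p}\to0$, then with high probability*
$$\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\le C\ell\,r_{n,p}.$$

The lower bound holds even when only one specified coefficient is in doubt.

**Theorem 3.3.** *There is a constant $L_0(q)$ such that the following holds for $L\ge L_0(q)$. For some sequence $\theta_n\ge c\ell^{-7}r_{n,p}$, the minimax sum of the two error probabilities over $\mathcal P$ for testing*
$$\boldsymbol\beta^*=\mathbf 0\qquad\text{against}\qquad\boldsymbol\beta^*=(\theta_n,0,\dots,0)^T$$
*from $(y_i,\mathbf z_i)_{i\le n}$ tends to one. If the $\mathbf w_i$ are also observed, the same holds for some $\theta_n\ge c\ell^{-2}r_n$.*

**Corollary 3.4.** *Let $L\ge L_0(q)$ and $p_0^2\ell^2r_{n,p}\to0$, and suppose that $\mathbf w$ is unobserved.*

*(a) The minimax rate in probability for sup-norm loss is $r_{n,p}$, up to powers of $\ell$.*

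*(b) Over the models in $\mathcal P$ with $\min_{k\in\mathcal S^*}|\beta_k^*|\ge\theta$, uniformly consistent selection is possible if $\theta\ge\ell^3r_{n,p}$ and impossible if $\theta\le c\ell^{-7}r_{n,p}$.*

*(c) If $\mathbf w$ is observed, (a) and (b) hold with $r_n$ in place of $r_{n,p}$. For $p\asymp n^\gamma$, the two rates have the same order if and only if*
$$\gamma\ge\gamma_q:=\min\Big\{\frac{\max(q,2)}4,\ \frac8{q+4}\Big\}.$$

The threshold $\gamma_q$ is not monotone in $q$. It is largest at $q=4$, where about $n$ linear covariates are needed to replace $\mathbf w$.

The term $(np)^{-2/(q+4)}$ has the following origin. A cube of side $H$ contains about $nH^q$ observations. Variation of $\mathbf w$ inside it acts on $\mathbf z$ like a factor of strength $pH^2$, and can bias a coefficient by $H^2$. This factor lies below the spiked covariance threshold [2] when $H^2\sqrt{p\cdot nH^q}$ is small. There are many cubes, however, and a statistician could pool their weak signals. To rule this out, we construct a confounder that is a Lipschitz function of the local factor but carries no information about its first $O(\log n)$ moments. We then use moment matching, a technique that goes back at least to [14].

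## 4. Examples

**Example 1.** Suppose that, for each coordinate of $\mathbf w$, a fixed positive fraction of the $m_k$ are monotone functions of that coordinate, with slopes bounded away from zero and infinity. The remaining $m_k$ may be arbitrary $L$-Lipschitz functions of $\mathbf w$. Then Assumption A2 holds for large $L$. The informative columns need not be identified, and the matrix $(m_k(\mathbf w_i))$ may have full rank. If $q\le4$ and $p\ge n$, the weighted lasso attains the rate $n^{-1/2}$ up to logarithms, for every Lipschitz $f^*$.

**Example 2.** Let $p\asymp n^\gamma$, so that $r_{n,p}\asymp n^{-\alpha}$. Table 1 lists values of $\alpha$ calculated from (1.1).

*Table 1. The minimax exponent $\alpha$.*

| | $\gamma=1/8$ | $1/4$ | $1/2$ | $5/8$ | $3/4$ | $\ge1$ | $\mathbf w$ observed |
|---|---|---|---|---|---|---|---|
| $q\le2$ | 1/8 | 1/4 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $q=3$ | 1/8 | 1/4 | 3/7 | 13/28 | 1/2 | 1/2 | 1/2 |
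| $q=4$ | 1/8 | 1/4 | 3/8 | 13/32 | 7/16 | 1/2 | 1/2 |
| $q=8$ | 1/8 | 5/24 | 1/4 | 5/16 | 1/3 | 1/3 | 1/3 |

For $q>4$ there are four regimes. As $p$ grows, the rate is successively $p^{-1}$, $(np)^{-2/(q+4)}$, $p^{-1/2}$ and $n^{-4/(q+4)}$. The transitions occur at $\gamma=2/(q+2)$, $4/q$ and $8/(q+4)$.

## 5. Summary

Weighting pairs by their distance in the linear covariates protects a high-dimensional PLM against omitted nonlinear covariates. We have determined, up to logarithms, how much protection any procedure can give. The weights of [23] reach this limit when $p\ge n^{\min(1,4/q)}$.

The logarithmic factors have not been optimized, and we do not know whether the rate in Theorem 3.2 is always attainable in polynomial time. Our least favorable models use Lipschitz loadings and latent supports with gaps. Faster rates may be possible under additional smoothness or under a lower bound on the latent density over the whole cube.

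## Appendix: Technical proofs

All statements are for sufficiently large $n$. Markov's inequality gives $P(|X|>e^a\|X\|_{L^\ell})\le n^{-a}$. Hence polynomially many random variables are, with high probability, simultaneously bounded by a constant times their $L^\ell$ norms. We also use two published inequalities.

**Lemma 1.** *(a) (Rio [17]) For real martingale differences $X_i$ and $r\ge2$,*
$$\Big\|\sum_iX_i\Big\|_{L^r}^2\le(r-1)\sum_i\|X_i\|_{L^r}^2.$$

*(b) (Hanson–Wright [20]) Let $\mathbf X$ have independent centered entries with bounded sub-Gaussian norms. For a fixed matrix $\mathbf A$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$|\mathbf X^T\mathbf A\mathbf X-E\mathbf X^T\mathbf A\mathbf X|\le C\big(\|\mathbf A\|_F\sqrt x+\|\mathbf A\|_{\rm op}\,x\big).$$

Part (a) also holds for differences with values in a Euclidean space. To see this, apply it to their inner products with an independent standard Gaussian vector.

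For the next two lemmas, write $h^2=\tau^2/p$, $\delta_{ij}=\|\mathbf w_i-\mathbf w_j\|_2$, $\mathbf D_{ij}=\mathbf z_i-\mathbf z_j$ and $\mathbf m_{ij}=\mathbf m(\mathbf w_i)-\mathbf m(\mathbf w_j)$. The noiseless weights
$$\kappa_{ij}=\exp\{-(\|\mathbf m_{ij}\|_2^2+\|\mathbf u_i-\mathbf u_j\|_2^2)/\tau^2\}$$
satisfy, by A1 and A2,
$$\exp(-C\delta_{ij}^2/h^2)\le\kappa_{ij}\le\exp(-c\delta_{ij}^2/h^2).\tag{A.1}$$
With unmarked sums running over $i\ne j$, define
$$\boldsymbol\Gamma=\sum\omega_{ij}\mathbf D_{ij}\mathbf D_{ij}^T,\qquad\eta(\tau)=\sum\omega_{ij}\delta_{ij}^2+\ell^{3/2}\|\mathbf d(\tau)\|_2,$$
$$\boldsymbol\xi=\sum\omega_{ij}\mathbf D_{ij}\big\{y_i-y_j-\mathbf D_{ij}^T\boldsymbol\beta^*-\widehat{\mathbf g}(\mathbf u_i)^T(\mathbf u_i-\mathbf u_j)\big\}.$$

**Lemma 2.** *With high probability, for all $\tau$ in the grid, $i\ne j$ and $k\ne k'$,*
$$\omega_{ij}\asymp\kappa_{ij}\Big/\sum_{i'\ne j'}\kappa_{i'j'},\tag{A.2}$$
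$$\|\boldsymbol\xi\|_\infty\le C\eta(\tau),\qquad|\Gamma_{kk'}|\le C\eta(\tau),\qquad\Gamma_{kk}\ge c-C\eta(\tau).\tag{A.3}$$

*Proof of Lemma 2.* Condition on all the $\mathbf w_i$. The variable
$$S_{ij}=\|\mathbf D_{ij}\|_2^2-\|\mathbf m_{ij}\|_2^2-2E\|\mathbf e\|_2^2$$
is a sum of $p$ independent centered variables with bounded sub-exponential norms. So $Ee^{sS_{ij}}\le e^{Cs^2p}$ for $|s|\le c$. Taking $s=\pm3\ell/\tau^2$ and using $\tau^2\ge\sqrt{p\ell}$, we get
$$\|e^{\pm S_{ij}/\tau^2}\|_{L^{3\ell}}\le C.$$
The weights $\omega_{ij}$ are proportional to $W_{ij}=\kappa_{ij}e^{-S_{ij}/\tau^2}$. With high probability $W_{ij}\asymp\kappa_{ij}$ uniformly, which proves (A.2). We also have $\kappa_{ij}\le EW_{ij}\le C\kappa_{ij}$.

Consider sums $T=\sum W_{ij}D_{ijk}X_{ij}$, where $X_{ij}$ is one of
$$D_{ijk'},\qquad f^*(\mathbf w_i)-f^*(\mathbf w_j)+\epsilon_i-\epsilon_j,\qquad(u_{ik'}-u_{jk'})K(\mathbf u_i,\cdot).$$
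The third choice takes values in a finite-dimensional subspace of the reproducing kernel Hilbert space.

We first bound the means. Tilting the law of $\mathbf D_{ij}$ by $W_{ij}$ keeps its coordinates independent. The function $x\mapsto xe^{-x^2/\tau^2}$ is odd and 1-Lipschitz, and $e_{ik}-e_{jk}$ is symmetric. Since $Ee^{-D_{ijk}^2/\tau^2}\in[1/2,1]$, the tilted mean of $D_{ijk}$ is at most $2|m_{ijk}|\le2L\delta_{ij}$ in absolute value. Its tilted second moment is at least
$$ED_{ijk}^2-ED_{ijk}^4/\tau^2\ge1/L.$$
The terms $\epsilon_i-\epsilon_j$ contribute mean zero by A3. Therefore $ET\ge\sum\kappa_{ij}/L$ if $X_{ij}=D_{ijk}$, and $|ET|\le C\sum\kappa_{ij}\delta_{ij}^2$ in every other case.

Next we bound the fluctuations. By Hölder's inequality, each summand has $L^\ell$ norm at most $C\ell\kappa_{ij}$. Reveal the independent pairs $(\mathbf e_i,\epsilon_i)$ one at a time. Only summands containing $i$ contribute to the $i$th martingale difference of $T$, so that difference has $L^\ell$ norm at most $C\ell\sum_j\kappa_{ij}$. Lemma 1(a) gives
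$$\|T-ET\|_{L^\ell}\le C\ell^{3/2}\Big\{\sum_i\Big(\sum_{j\ne i}\kappa_{ij}\Big)^2\Big\}^{1/2}.$$
There are polynomially many sums $T$. Dividing by $\sum W_{ij}$ and using (A.2), we obtain (A.3). For the term of $\boldsymbol\xi$ containing $\widehat{\mathbf g}$, we use the third choice of $X_{ij}$, the reproducing property and $\sum_k\|\widehat g_k\|_K\le L$. □

**Lemma 3.** *With high probability, $\rho(\widehat\tau)\le C\ell^2(r_n+p^{-1/2})$ and $\eta(\widehat\tau)\le C\rho(\widehat\tau)$.*

*Proof of Lemma 3.* For a deterministic $h\le1$, let $\phi_{ij}$ be either $\kappa_{ij}$ or $1\{\delta_{ij}\le h\}$. Divide the unit cube into at most $Ch^{-q}$ pieces of diameter at most $h$. By Cauchy–Schwarz, two observations fall in the same piece with probability at least $ch^q$. Hence $E\phi_{12}\ge ch^q$. The density bound gives $E(\phi_{12}\mid\mathbf w_1)\le Ch^q$. Consequently,
$$\operatorname{Var}\Big(\sum\phi_{ij}\Big)\le4E\sum_i\Big(\sum_{j\ne i}\phi_{ij}\Big)^2\le C(n^3h^{2q}+n^2h^q).\tag{A.4}$$
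If $n^2h^q\to\infty$, Chebyshev's inequality shows that $\sum\phi_{ij}\ge cn^2h^q$ with high probability. Together with (A.2), (A.4) and Markov's inequality, this yields
$$\|\mathbf d(\tau)\|_2\le C\ell^{1/2}(n^{-1/2}+n^{-1}h^{-q/2})$$
with high probability. Choosing a grid point with $h^2\asymp\max\{n^{-4/(q+4)},\sqrt{\ell/p}\}$ proves the first claim.

Put $h_0=\ell n^{-2/q}$. The argument above, applied to the indicator, shows that some pair has $\delta_{ij}\le h_0$ with high probability. By (A.1) and (A.2), every pair with $\delta_{ij}^2\ge C(h_0^2+\ell h^2)$ then has $\omega_{ij}\le n^{-2-c_0}$, if $C$ is large. Since $h^2\ge n^{-c_0}$, throughout the grid we have
$$\sum\omega_{ij}\delta_{ij}^2\le C(h_0^2+\ell h^2).\tag{A.5}$$

It remains to show that the selected $h$ exceeds $h_0$. By Markov's inequality, with high probability at most $\ell^{2q+1}$ ordered pairs have $\delta_{ij}\le\ell h_0$. If $h\le h_0$, (A.5) forces these pairs to carry at least half of the total weight. Then $\rho(\tau)\ge\max\omega_{ij}\ge\ell^{-2q-1}/2$. The minimum of $\rho$ is polynomially small, so such a $\tau$ is not selected. The second claim now follows from (A.5). □

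Write $\mathbf Z_k=\mathbf M_k+\mathbf E_k$, where $\mathbf M_k=(m_k(\mathbf w_i))_{i\le n}$. Let $\mathbf F=(f^*(\mathbf w_i))_{i\le n}$.

**Lemma 4.** *If $p\le Cn^{\min(1,4/q)}$, then with high probability*
$$\max_k\big(\|\mathbf M_k\|_{\mathcal G_k}^2+\|\mathbf F\|_{\mathcal G_k}^2\big)\le C\ell\,r_{n,p}.$$

*Proof of Lemma 4.* Condition on the $\mathbf w_i$. We have $\langle\mathbf a,\mathbf a'\rangle_{\mathcal G}=\mathbf a^T\mathbf Q\mathbf a'/n$ with $\mathbf Q=\mathbf I-\mathbf A$. Here $A_{ij}=1/(b-1)$ for distinct $i\sim j$, and $A_{ij}=0$ otherwise. Thus
$$0\preceq\mathbf Q\preceq2\mathbf I,\qquad\|\mathbf A\|_{\rm op}=1,\qquad\|\mathbf A\|_F^2=n/(b-1).$$
Fix $k$, and put $v(\mathcal G)=p^{-1}\sum_{k'\ne k}\|\mathbf M_{k'}\|_{\mathcal G}^2$ and $V(\mathcal G)=v(\mathcal G)+\ell/\sqrt{pb}$. Apart from a term that does not depend on $\mathcal G$, criterion (2.4) equals
$$V(\mathcal G)+\frac2{np}\sum_{k'\ne k}\mathbf M_{k'}^T\mathbf Q\mathbf E_{k'}-\frac1{np}\sum_{k'\ne k}\mathbf E_{k'}^T\mathbf A\mathbf E_{k'}.$$
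The linear term is sub-Gaussian with variance proxy $Cv(\mathcal G)/(np)$, because $\mathbf Q^2\preceq2\mathbf Q$. The quadratic term is centered. Apply the sub-Gaussian tail bound and Lemma 1(b) with $x=2n\ell$, and take a union bound over $k$ and the at most $n^n$ partitions. With high probability, the two random terms together are bounded in absolute value by
$$C\Big(\sqrt{v(\mathcal G)\ell/p}+\sqrt{\ell/(pb)}+\ell/p\Big)\le\tfrac12V(\mathcal G)+C\ell/p.$$
It follows that $V(\mathcal G_k)\le3\min_{\mathcal G}V(\mathcal G)+C\ell/p$.

To bound the minimum, put $\bar q=\max(q,2)$. Take a surjection $[0,1]\to[0,1]^q$ that is Hölder continuous with exponent $1/\bar q$, such as the Hilbert curve, or the identity if $q=1$. Choose a preimage of each $\mathbf w_i$, sort the preimages, and cut them into consecutive groups of size $b$. The lengths $a_G$ of the intervals spanned by the groups sum to at most one. By concavity,
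$$v(\mathcal G)\le C\frac bn\sum_Ga_G^{2/\bar q}\le C(b/n)^{2/\bar q}.$$
The hypothesis on $p$ allows a power of two $b\in[2,n]$ with $b\asymp n^{4/(\bar q+4)}p^{-\bar q/(\bar q+4)}$. Therefore
$$v(\mathcal G_k)\le C\ell\{(np)^{-2/(\bar q+4)}+p^{-1}\}\le C\ell\,r_{n,p}.$$
For $q\ge2$, the last step uses $(np)^{-2/(q+4)}\le Cp^{-1/2}$. For $q=1$, it uses $(np)^{-1/3}\le n^{-1/2}+p^{-1}$.

Finally, A1 and A2 give $p^{-1}\sum_{k'\ne k}m_{ijk'}^2\ge(L^{-2}-L^2/p)\delta_{ij}^2$. Since $m_k$ and $f^*$ are Lipschitz, both squared seminorms in the statement are at most $Cv(\mathcal G_k)$. □

The next two lemmas are used for the lower bound. Let $\mu$ be the semicircle law, with density $(2/\pi)\sqrt{1-t^2}$ on $[-1,1]$.

**Lemma 5.** *For every integer $J\ge1$ and every $R\ge1$, there are a random variable $t\in[-1,1]$ and a function $\psi$ such that:*

*(a) $t$ has a density bounded by 2, and $\psi$ is $8R(J+3)^2$-Lipschitz on its support;*

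*(b) $\psi(t)$ is standard normal conditioned to lie in $[-R,R]$;*

*(c) $E\{t^j\mid\psi(t)\}=\int x^j\,d\mu(x)$ almost surely, for $0\le j\le J$.*

*Proof of Lemma 5.* Let $\varphi_R$ be the truncated normal density in (b). Let $F$ be the distribution function with density
$$F'=\tfrac12\varphi_R+\tfrac1{12R}1_{[-3R,3R]}.$$
Its inverse is $12R$-Lipschitz on $[0,1]$, and $F([-R,R])=[1/6,5/6]$. Put $N=J+3$, and let $T_N(\cos\alpha)=\cos N\alpha$ be the Chebyshev polynomial. Define
$$\psi(t)=F^{-1}\big(\pi^{-1}\arccos T_N(t)\big).$$

For bounded measurable $\chi$, the function $\alpha\mapsto\chi(\psi(\cos\alpha))$ is even, has period $2\pi/N$, and has average $\int\chi\,dF$. For $j\le J$, the function $\cos^j\alpha\,\sin^2\alpha$ is a trigonometric polynomial of degree less than $N$. Substituting $t=\cos\alpha$ and using orthogonality, we obtain
$$\int\chi(\psi(t))\,t^j\,d\mu(t)=\int\chi\,dF\cdot\int t^j\,d\mu(t).\tag{A.6}$$

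Now give $t$ the law $(\varphi_R/F')(\psi(t))\,d\mu(t)$. Applying (A.6) to $\chi\varphi_R/F'$ shows that this is a probability law satisfying (b) and (c). Its density is at most $4/\pi$. On its support we have $|\psi|\le R$, and hence $|T_N|\le\sqrt3/2$. The function $\arccos$ is 2-Lipschitz on $[-\sqrt3/2,\sqrt3/2]$, and $|T_N'|\le N^2$ on $[-1,1]$. So $\psi$ has Lipschitz constant at most $24RN^2/\pi$ on the support, which proves (a). □

**Lemma 6.** *Let $\mathbf X=H\mathbf t\mathbf s^T+\mathbf E$ be an $n'\times p'$ matrix with $\mathbf t,\mathbf s,\mathbf E$ independent. Suppose that $\mathbf E$ has independent standard normal entries, $\mathbf s$ is uniform on $\{-1,1\}^{p'}$, and the $t_i\in[-1,1]$ are independent and centered. Consider two specifications of the laws of the $t_i$ that agree, for each $i$, in all moments up to order $J$. If*
$$H^2\min\{p',\sqrt{n'p'}\}\le1/2,$$
*then the two laws of $\mathbf X$ are within $n'2^{-J/2}$ in total variation.*

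*Proof of Lemma 6.* Let $\Lambda_1,\Lambda_2$ be the densities of the two laws relative to the law of $\mathbf E$, and let $E_0$ denote expectation under the latter. For $a,a'\in\{1,2\}$,
$$E_0(\Lambda_a\Lambda_{a'})=E\exp\{H^2(\mathbf t^T\mathbf t')(\mathbf s^T\mathbf s')\}=\sum_{j\ge0}\frac{H^{2j}}{j!}E(\mathbf t^T\mathbf t')^j\,E(\mathbf s^T\mathbf s')^j.$$
Here $(\mathbf t,\mathbf s)$ and $(\mathbf t',\mathbf s')$ are independent draws from specifications $a$ and $a'$. The terms with $j\le J$ do not depend on $(a,a')$, and the odd terms vanish.

A centered variable in $[-1,1]$ is dominated in convex order by a random sign. For even $j$, the two moments in the series are therefore at most $(j-1)!!\,n'^{j/2}$ and $(j-1)!!\,p'^{j/2}$. Since $\{(j-1)!!\}^2\le j!$,
$$E_0(\Lambda_1-\Lambda_2)^2\le4\sum_{j>J}(H^2\sqrt{n'p'})^j.$$
If $H^2\sqrt{n'p'}\le1/2$, the total variation distance is thus at most $2^{-J/2}$.

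If instead $H^2p'\le1/2$, condition on $\mathbf s$, so that the rows are independent. For row $i$, the corresponding series is $\sum_j(H^2p')^jE(t_it_i')^j/j!$. The same cancellation bounds the distance for that row by $2^{-J/2}$. Summing over rows and averaging over $\mathbf s$ completes the proof. □

*Proof of Theorem 3.1.* Work on the events of Lemmas 2 and 3, and write $\rho=\rho(\widehat\tau)$. Then
$$\|\boldsymbol\xi\|_\infty\le C\rho\le\lambda/2,\qquad\Gamma_{kk}\ge c,\qquad|\Gamma_{kk'}|\le C\rho\quad(k\ne k'),\qquad p_0\rho\to0.$$
The rest is the standard coherence argument for the lasso [15]. Put $\boldsymbol\Delta=\widehat{\boldsymbol\beta}-\boldsymbol\beta^*$. Comparing (2.2) at $\widehat{\boldsymbol\beta}$ and $\boldsymbol\beta^*$ gives $\|\boldsymbol\Delta_{(\mathcal S^*)^c}\|_1\le3\|\boldsymbol\Delta_{\mathcal S^*}\|_1$. Hence $\|\boldsymbol\Delta\|_1\le4p_0\|\boldsymbol\Delta\|_\infty$.

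The optimality condition is $\boldsymbol\xi-\boldsymbol\Gamma\boldsymbol\Delta\in\lambda\,\partial\|\widehat{\boldsymbol\beta}\|_1$. It implies
$$c\|\boldsymbol\Delta\|_\infty\le3\lambda/2+Cp_0\rho\|\boldsymbol\Delta\|_\infty,$$
so $\|\boldsymbol\Delta\|_\infty\le C\lambda$. Lemma 3 now gives the stated error bound. If $\beta_k^*=0\ne\widehat\beta_k$, the same condition gives the contradiction
$$\lambda\le\lambda+\Gamma_{kk}|\Delta_k|=\Big|\xi_k-\sum_{k'\ne k}\Gamma_{kk'}\Delta_{k'}\Big|\le\lambda/2+Cp_0\rho\lambda<\lambda.$$

When $\mathbf w$ is observed, take $h=n^{-2/(q+4)}$ and $W_{ij}=\kappa_{ij}=\exp(-\delta_{ij}^2/h^2)$. The proof of Lemma 2 then applies with no tilting. Since $h\ge h_0$, (A.4) and (A.5) give $\eta\le C\ell^2r_n$. The argument above applies with $\rho=\ell^2r_n$. □

*Proof of Theorem 3.2.* Discarding observations changes $r_{n,p}$ by at most a constant factor. By Lemma 1(b), with high probability $\|\mathbf E_{k'}\|_2^2\le Cn$ for all $k'$. Hence $\|\mathbf Z_{k'}\|_{\mathcal G}\le C$ for all $k'$ and $\mathcal G$.

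Condition on the $\mathbf w_i$ and on the columns other than $k$. This fixes $\mathcal G_k$ and leaves the law of $\mathbf E_k$ unchanged. For $\mathbf a=\mathbf F$, or $\mathbf a=\mathbf Z_{k'}$ with $k'\ne k$, the variable $\langle\mathbf E_k,\mathbf a\rangle_{\mathcal G_k}$ is sub-Gaussian with variance proxy $C\|\mathbf a\|_{\mathcal G_k}^2/n$. Since $\operatorname{tr}\mathbf Q=n$, Lemma 1(b) also gives $\|\mathbf E_k\|_{\mathcal G_k}^2\ge1/(2L)$ for all $k$, with high probability. Given all the covariates, $\langle\mathbf Z_k,\boldsymbol\epsilon\rangle_{\mathcal G_k}$ is sub-Gaussian with variance proxy $C\|\mathbf Z_k\|_{\mathcal G_k}^2/n$.

Combine these facts with a union bound, Lemma 4 and Cauchy–Schwarz. With high probability, for all $k\ne k'$,
$$|\langle\mathbf Z_k,\mathbf Y-\mathbf Z\boldsymbol\beta^*\rangle_{\mathcal G_k}|\le\|\mathbf M_k\|_{\mathcal G_k}\|\mathbf F\|_{\mathcal G_k}+C\sqrt{\ell/n}\le C\ell\,r_{n,p},$$
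$$|\langle\mathbf Z_k,\mathbf Z_{k'}\rangle_{\mathcal G_k}|\le C\sqrt{\ell\,r_{n,p}},\qquad\|\mathbf Z_k\|_{\mathcal G_k}^2\ge c.$$
The vector $\boldsymbol\Delta=\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*$ has at most $2p_0$ nonzero entries. By (2.3), $\max_k|\langle\mathbf Z_k,\mathbf Z\boldsymbol\Delta\rangle_{\mathcal G_k}|\le C\ell\,r_{n,p}$. Therefore
$$c\|\boldsymbol\Delta\|_\infty\le C\ell\,r_{n,p}+Cp_0\sqrt{\ell\,r_{n,p}}\,\|\boldsymbol\Delta\|_\infty,$$
and the last term can be absorbed into the left side. □

*Proof of Theorem 3.3.* We give three constructions and use the one with the largest coefficient. Each provides priors on the two hypotheses that put mass $1-o(1)$ on $\mathcal P$, and whose data distributions are $o(1)$ apart in total variation. This implies the claim about tests. Throughout, $\mathbf e\sim N(0,\mathbf I)$.

*Step 1: the term $n^{-1/2}$, with $\mathbf w$ observed.* Let $\mathbf w$ be uniform on the cube, and let the $m_k$ cycle through its coordinates. Take $f^*=0$ and $\epsilon\sim N(0,1)$. For $\theta_n=n^{-1/2}/\ell$, the Kullback–Leibler divergence between the hypotheses is at most $Cn\theta_n^2\to0$.

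The other two constructions share the following setup. Let $1/H$ be an integer, and divide $[0,1]^q$ into $H^{-q}$ cubes with centers $\mathbf c_\nu$. The *cells* are the smaller cubes $\mathbf c_\nu+(H/4)[-1,1]^q$. Distinct cells are at distance at least $H/2$. The prior on $\mathbf m$ and the law of $\mathbf w$ will be the same under both hypotheses, with $m_1=a\Psi$ for a function $\Psi$ and an amplitude $a\to0$. Put $\theta_n=a^2/(1+a^2)$, and consider
$$\begin{aligned}&\mathcal H_0:&&\beta_1^*=0,&&f^*=a\Psi,&&\epsilon\sim N(0,1);\\&\mathcal H_1:&&\beta_1^*=\theta_n,&&f^*=0,&&\epsilon\sim N(0,1+\theta_n).\end{aligned}$$
In both cases $\epsilon$ is independent of the covariates. If $\Psi(\mathbf w)$ is standard normal, then under either hypothesis
$$(z^{(1)},y)^T\sim N\left(\mathbf 0,\begin{pmatrix}1+a^2&a^2\\a^2&1+a^2\end{pmatrix}\right).\tag{A.7}$$

*Step 2: the term $n^{-4/(q+4)}$, with $\mathbf w$ observed.* This step follows the cell constructions used for variance estimation in [21]. Take $H\asymp n^{-2/(q+4)}$ and $a=H/\ell$. Let $\mathbf w$ be uniform on the union of the cells, and let $m_2,\dots,m_p$ cycle through its coordinates. Let $\Psi$ be constant on each cell, with independent standard normal values. Their maximum absolute value is $O_P(\sqrt\ell)$, so A1–A3 hold with prior probability tending to one.

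Given the $\mathbf w_i$, columns $2,\dots,p$ are independent of $(z_i^{(1)},y_i)_{i\le n}$ and have the same law under both hypotheses. The latter vector is centered Gaussian, with covariance $\boldsymbol\Sigma_0$ or $\boldsymbol\Sigma_1$, and both matrices dominate $\mathbf I/2$. By (A.7), their diagonal $2\times2$ blocks agree. Their other blocks vanish unless the two observations share a cell, in which case the entries lie in $[0,a^2]$.

The symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}\{\boldsymbol\Sigma_1^{-1}(\boldsymbol\Sigma_0-\boldsymbol\Sigma_1)\boldsymbol\Sigma_0^{-1}(\boldsymbol\Sigma_0-\boldsymbol\Sigma_1)\}\le2\|\boldsymbol\Sigma_0-\boldsymbol\Sigma_1\|_F^2.$$
Its expectation is at most $Ca^4n^2H^q\le C\ell^{-4}\to0$. Here $\theta_n\asymp\ell^{-2}n^{-4/(q+4)}$. Steps 1 and 2 prove the assertion for observed $\mathbf w$.

*Step 3: the terms involving $p$.* Take $J=\lceil4\ell\rceil$, $R=2\sqrt\ell$, and
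$$H^2\asymp\ell^{-1}\max\big[p^{-1},\ \min\{p^{-1/2},(np)^{-2/(q+4)}\}\big],\qquad a=H/\ell^3.\tag{A.8}$$
Independently draw a uniform cell index $\nu$, a variable $t$ as in Lemma 5, and $U_2,\dots,U_q$ uniform on $[-1,1]$. Set
$$\mathbf w=\mathbf c_\nu+\tfrac H4(t,U_2,\dots,U_q),\qquad\Phi(\mathbf w)=\mathbf c_\nu+\tfrac H4(0,U_2,\dots,U_q),\qquad\Psi(\mathbf w)=\psi(t).$$
The density of $\mathbf w$ is at most $2^{q+2}$. Divide columns $2,\dots,p$ into two sets. For $p'=\lfloor p/2\rfloor$ *fine* columns, let $m_k(\mathbf w)=Hs_{\nu k}t$, where the prior makes the $s_{\nu k}$ independent random signs. Let the remaining *coarse* columns cycle through the coordinates of $\Phi(\mathbf w)$.

We check A1 and A2 for every choice of signs. The fine functions are 4-Lipschitz on $\mathcal W$, and the coarse functions are 2-Lipschitz. By Lemma 5 and the separation of the cells, $a\Psi$ has Lipschitz constant at most $CaR(J+3)^2/H=o(1)$. For two points in the same cell,
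$$\|\mathbf w-\mathbf w'\|_2^2=\|\Phi(\mathbf w)-\Phi(\mathbf w')\|_2^2+H^2(t-t')^2/16.$$
For points in different cells, $\|\Phi(\mathbf w)-\Phi(\mathbf w')\|_2\ge H/2$, and hence $\|\mathbf w-\mathbf w'\|_2\le2\|\Phi(\mathbf w)-\Phi(\mathbf w')\|_2$. Each coordinate of $\Phi$ is used at least $p/(3q)$ times. Thus A2 holds with a constant depending only on $q$.

Let $n_\nu$ be the number of observations in cell $\nu$. We claim that, with probability tending to one,
$$H^2\min\{p,\sqrt{n_\nu p}\}\le1/2\quad\text{for every }\nu.\tag{A.9}$$
This is immediate if the maximum in (A.8) equals $p^{-1}$. Otherwise, Bernstein's inequality and a union bound give $\max_\nu n_\nu\le C(nH^q+\ell)$. Then
$$H^4p\max_\nu n_\nu\le C(npH^{q+4}+\ell pH^4)\to0.$$

Condition on $(\Phi(\mathbf w_i),\psi(t_i))_{i\le n}$, which determines the cells of all observations. Three parts of the data are now independent: the pairs $(z_i^{(1)},y_i)$, the coarse columns, and the fine columns. The fine columns consist of independent blocks, one for each cell, of the form considered in Lemma 6. The $t_i$ are conditionally independent, and by Lemma 5(c) their first $J$ conditional moments are those of $\mu$.

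In the fine columns only, replace each $t_i$ by an independent draw from $\mu$. By Lemma 6 and (A.9), this changes the law of the data under either hypothesis by at most
$$n2^{-J/2}+o(1)=o(1)$$
in total variation. After the replacement, the pairs $(z_i^{(1)},y_i)$ are i.i.d. and independent of all other columns, because $t_i$ is independent of $\Phi(\mathbf w_i)$. The other columns have the same joint law under both hypotheses.

Finally, replace the truncated normal variables $\psi(t_i)$ by standard normal variables. This costs at most $2ne^{-R^2/2}=o(1)$ in total variation. By (A.7), the two resulting laws coincide. Since $\theta_n\asymp H^2/\ell^6$, (A.8) gives the remaining terms of $\ell^{-7}r_{n,p}$. □

*Proof of Corollary 3.4.* The inequality $p^{-1/2}\le(np)^{-2/(q+4)}$ is equivalent to $p\ge n^{4/q}$. Also, $p^{-1/2}\le r_n$ when $p\ge n$. So Theorem 3.1 gives the upper bounds in (a) and (b) for $p\ge n^{\min(1,4/q)}$. For smaller $p$, use Theorem 3.2 and select $\{k:|\widetilde\beta_k|>\theta/2\}$.

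A consistent selector, or an estimator with error below $\theta_n/2$, would yield a consistent test. The lower bounds therefore follow from Theorem 3.3. The statements for observed $\mathbf w$ follow from the last assertions of Theorems 3.1 and 3.3.

For $p\asymp n^\gamma$, the relation $r_{n,p}\asymp r_n$ holds exactly when
$$\min\Big[\gamma,\ \max\Big\{\frac\gamma2,\frac{2(1+\gamma)}{q+4}\Big\}\Big]\ge\min\Big\{\frac12,\frac4{q+4}\Big\}.$$
This inequality is equivalent to $\gamma\ge\gamma_q$. □
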